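\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bfa}{\boldsymbol{a}}
\newcommand{\bfe}{\boldsymbol{e}}
\newcommand{\bfg}{\boldsymbol{g}}
\newcommand{\bfs}{\boldsymbol{s}}
\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\bfw}{\boldsymbol{w}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfz}{\boldsymbol{z}}
\newcommand{\bfsig}{\boldsymbol{\sigma}}
\newcommand{\bfxi}{\boldsymbol{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{High-dimensional brain revisited\\[4pt]
\large A short proof that single neurons detect and learn groups of stimuli}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

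\begin{abstract}
A single neuron can learn to respond to several unrelated stimuli and ignore a great many others. Tyukin, Gorban, Calvo, Makarova and Makarov explained this with a Hebbian perceptron that has $n$ inputs and separates $m$ random items from $M$ background items. We give a short, self-contained proof of their theorem, in its static and dynamic forms, with the same threshold and the same probability bound. It rests on: i) a Chernoff bound for the total crosstalk on one item, which replaces pairwise almost orthogonality, and ii) one differential inequality for the distance from the weights to their limit. The argument bypasses a lemma of the original paper that is not valid as stated. It also gives an explicit learning time and shows that $n$ of order $m\log(m+M)$ is sufficient, whereas the original bound needs at least order $m^2\log m$.

\medskip\noindent
\textbf{Keywords:} Neuronal selectivity $\cdot$ Hebbian learning $\cdot$ Crosstalk $\cdot$ Stochastic separation
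\end{abstract}

\section{Introduction}

Some neurons in the human medial temporal lobe respond to very few persons or objects \cite{Quiroga}, and such cells can quickly acquire new associations \cite{Ison}. Tyukin et al.\ \cite{HDB} proposed that both abilities come from the large number of synaptic inputs. They modelled a neuron as a perceptron with plasticity of Oja's type \cite{Oja}, and information items as random points of a high-dimensional ball. Their main result says that a neuron aligned with the mean of a group of items is selective to that group with high probability \cite[Theorem 2]{HDB}, and that presenting the items together drives the neuron into this state \cite[Theorem 3]{HDB}. The model is reviewed in \cite{Review}.

The proof in \cite{HDB} follows the $k$-tuple separation theorems of \cite{KT}. It adds the items one at a time to make all pairs almost orthogonal, and then converts the angle bounds into a separating functional. The learning rule is treated by showing that the norm of the weights converges and then finding their direction by variation of constants. A later version of the almost orthogonality step \cite[Lemma 1]{Few} uses a plain union bound. It still controls every pair, and for the ball its probability estimate is weaker. Recent separation theorems for general distributions \cite{OneShot} address the separation of individual points.

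In this work we dispense with the angles. The potential evoked by an item is a signal term plus a crosstalk term. Once the item is fixed, its crosstalk is a sum of independent variables, so a Chernoff bound applies. This decomposition is classical in the theory of associative memory \cite{MPRV}, and Baldi and Vershynin \cite{BV} used sub-Gaussian estimates to analyse Hebbian threshold units. We show that it delivers the exact statement of \cite{HDB}. For the dynamics, we observe that the distance to the limit is itself a Lyapunov function.

\section{Two problems of encoding memories}

A neuron is offered a small set of relevant items and a large set of background items. Following \cite{HDB}, we ask two questions.
\begin{enumerate}
\item \emph{Clustering.} If the weights point approximately along the mean of the relevant items, how likely is the neuron to fire for each of them and for no background item?
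\item \emph{Acquiring memories.} If the relevant items repeatedly arrive together, how likely is plasticity to produce such a neuron?
\end{enumerate}
The preliminary result on a single stimulus \cite[Theorem 1]{HDB} amounts to the spherical cap estimate recalled in Lemma \ref{lem:standard}. We do not try to shorten it.

\section{Formal setting}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $B_n(1)$ for the unit ball of $\Real^n$. The integers $n,m,M\ge1$ are arbitrary.

\subsection{Information items and stimuli}

The relevant items $\mathcal{Y}=\{\bfx_1,\dots,\bfx_m\}$ and the background items $\mathcal{M}=\{\bfx_{m+1},\dots,\bfx_{m+M}\}$ are independent and uniformly distributed in $B_n(1)$. The stimulus carrying $\bfx_i$ equals $\bfx_i$ during disjoint time windows of a fixed length, and vanishes between them. Put
\[
\bfsig=\bfx_1+\dots+\bfx_m,\qquad \bfw^\ast=\bfsig/\|\bfsig\|,
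\]
noting that $\bfsig\ne0$ almost surely.

\subsection{Neuronal response}

An input $\bfs$ to a neuron with weights $\bfw$ and threshold $\theta>0$ evokes the potential $y=\ip{\bfw}{\bfs}$ and the response $v=f(y-\theta)$. The function $f$ is locally Lipschitz, zero on $(-\infty,0]$, and positive on $(0,\infty)$. The neuron is \emph{selective} if, when the stimuli are presented separately, it responds to all the relevant ones and to no other:
\[
\ip{\bfw}{\bfx}>\theta\ \text{ for all }\bfx\in\mathcal{Y},\qquad
\ip{\bfw}{\bfx}\le\theta\ \text{ for all }\bfx\in\mathcal{M}.
\]

\subsection{Learning rule}

During learning the relevant stimuli share the same windows, so their sum $\bar{\bfs}(t)$ is either $\bfsig$ or $0$. The weights obey
\begin{equation}\label{eq:oja}
\dot{\bfw}=\alpha\,v\,y\,(\bar{\bfs}-y\bfw),\qquad \bfw(t_0)=\bfw_0,
\end{equation}
where $\alpha>0$, $y=\ip{\bfw}{\bar{\bfs}}$ and $v=f(y-\theta)$.

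\section{Static and dynamic memories in high dimensions}

Choose $\varepsilon,\delta\in(0,1)$ and abbreviate
\[
k=m-1,\qquad r=1-\varepsilon,\qquad q=(1-\delta^2)^{n/2}.
\]
Throughout, $k\delta<r^3$, and the numbers $\theta,D>0$ satisfy
\begin{equation}\label{eq:theta}
\theta+D\le\theta^\ast:=\frac{r^3-k\delta}{\sqrt{m\,r\,(r+k\delta)}}.
\end{equation}
Note that $\theta^\ast<1$. The probability bound of \cite{HDB} is
\begin{equation}\label{eq:p}
p=(1-r^n)^m\,p_{\mathcal M}\prod_{d=1}^{k}(1-dq),\qquad
p_{\mathcal M}=\left[1-\frac12\left(1-\frac{\theta^2}{(1+D)^2}\right)^{n/2}\right]^M ,
\end{equation}
where the factors of the product are understood to be non-negative:
\begin{equation}\label{eq:nonneg}
kq\le1 .
\end{equation}

\begin{remark}
Condition \eqref{eq:nonneg} is explicit in \cite[Theorem 1]{KT}. It is tacit in \cite{HDB}, where the factors are multiplied as lower bounds on probabilities. It cannot be omitted: take $n=M=1$, $r=1/2$, $\delta=1/(16k)$ and a large even $m$. The product then has an even number of negative factors and grows factorially, so that $p>1$.
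\end{remark}

\subsection{Selectivity of a neuron to a group of stimuli}

The first statement answers the clustering question.

\begin{theorem}[{\cite[Theorem 2]{HDB}}]\label{thm:static}
Assume \eqref{eq:theta} and \eqref{eq:nonneg}. Given $\mathcal{Y}$, let $\bfw$ be chosen independently of $\mathcal{M}$, with $\|\bfw-\bfw^\ast\|<D$. Then the neuron $(\bfw,\theta)$ is selective with probability at least $p$.
\end{theorem}
See Appendix \ref{app:static} for the proof.

\subsection{Dynamic memory: Acquiring a group by association}

The second statement shows that learning reaches a selective state and stays there.

\begin{theorem}[{cf.\ \cite[Theorem 3]{HDB}}]\label{thm:dynamic}
Assume \eqref{eq:theta} and \eqref{eq:nonneg}. There is an event $E$, determined by the items, such that $P(E)\ge p$ and the following holds on $E$. Let $\bfw(t)$ be any solution of \eqref{eq:oja} that satisfies, for some $L,\kappa>0$,
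\begin{equation}\label{eq:pe}
\int_t^{t+L}v\,y^2\,d\tau>\kappa\qquad\text{for all }t\ge t_0 .
\end{equation}
Then the neuron $(\bfw(t),\theta)$ is selective for all
\begin{equation}\label{eq:t1}
t\ge t_1:=t_0+L+\frac{L}{\alpha\kappa}\ln\frac{(1+\|\bfw_0\|)(1+D)}{D\theta}.
\end{equation}
\end{theorem}
See Appendix \ref{app:dynamic} for the proof.

\begin{remark}
One event serves all times $t\ge t_1$ and all initial weights, even those chosen with knowledge of the items. This covers the choice in \cite{HDB}, where the neuron initially detects exactly one item.
\end{remark}

The same proofs give a bound that is much better for large groups.

\begin{corollary}\label{cor}
Let $m\ge2$. Both theorems hold without \eqref{eq:nonneg} if the product over $d$ in \eqref{eq:p} is replaced by $1-2m\,e^{-nk\delta^2/2}$.
\end{corollary}

\begin{remark}
The values $\varepsilon=0.1$, $\delta=0.2/k$, $\theta=0.5/\sqrt m$ and $D=0.03/\sqrt m$ satisfy \eqref{eq:theta}. For them, Corollary \ref{cor} bounds the probability of failure by
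\[
m\,(0.9)^n+2m\,e^{-n/(50k)}+\tfrac12Me^{-n/(9m)}\le(3m+M)\,e^{-n/(50m)} .
\]
So order $m\log(m+M)$ synapses suffice. In contrast, \eqref{eq:nonneg} and $\delta<1/k$ force $n>2(k^2-1)\ln k$.
\end{remark}

\section{Discussion}

Two ingredients are retained from \cite{HDB,KT}: the cap estimate, and the use of the sums $\sum_{j\ne i}\ip{\bfx_i}{\bfx_j}$ to bound both $\ip{\bfx_i}{\bfsig}$ and $\|\bfsig\|$. The difference is that we estimate these $m$ sums directly, instead of bounding $m(m-1)/2$ angles. No sequential construction is needed, and all factors of the product in \eqref{eq:p} except the last turn out to be superfluous. Cancellation within the sums accounts for the smaller dimension. Growth that is linear in $m$ up to logarithms is familiar from other Hebbian models \cite{MPRV,BV}.

Avoiding the angles also closes a gap. Lemma 3 of \cite{HDB} applies a volume estimate for the whole ball to points conditioned to lie in the shell $\|\bfx\|\ge r$. For two points in the plane it asserts that the absolute cosine of their angle is at most $\delta/r$ with probability at least $\delta^2$. With $r=0.99$ and $\delta=0.9$, the true probability is $\frac2\pi\arcsin\frac{10}{11}<0.73$, while $\delta^2=0.81$.

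In fact, for $m=2$ no argument confined to the shell can give the factor $1-q$. Take $n=2$, $\delta=r^4$ and $\varepsilon\to0$, and condition both items on the shell. With probability bounded away from zero, the ratio of the smaller norm to the larger is at most $1-\varepsilon/2$. The shorter item then has a negative projection on $\bfw^\ast$ with probability at least $\frac1\pi\arccos(1-\varepsilon/2)\ge\sqrt\varepsilon/\pi$, whereas $q\le8\varepsilon$. This is why the exact constant for pairs receives its own paragraph in Appendix \ref{app:aux}. There we exclude a single smaller ball, a device due to Elekes \cite{Elekes} and used for Fisher separability in \cite{Correction}.

\section{Conclusion}

The selectivity and learning theorems of \cite{HDB} hold with their stated constants, in every dimension and for every group size. A Chernoff bound and elementary volume estimates give selectivity. One differential inequality gives global existence of the weights, their convergence, and the learning time.

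\appendix

\section{Dynamics of the weights}

\begin{lemma}\label{lem:dyn}
Equation \eqref{eq:oja} has a unique solution on $[t_0,\infty)$, and
\[
\|\bfw(t)-\bfw^\ast\|\le\|\bfw_0-\bfw^\ast\|\exp\Big(-\alpha\int_{t_0}^t v\,y^2\,d\tau\Big).
\]
\end{lemma}

\begin{proof}
The right-hand side of \eqref{eq:oja} is locally Lipschitz in $\bfw$ and piecewise constant in $t$. Hence a unique solution exists for as long as it stays bounded. Put $\bfz=\bfw-\bfw^\ast$. Since $\bar{\bfs}=\|\bar{\bfs}\|\bfw^\ast$, we have
$\bar{\bfs}-y\bfw=-y\bfz-\|\bar{\bfs}\|\ip{\bfz}{\bfw^\ast}\bfw^\ast$.
Also $vy\ge0$, because $v>0$ only when $y>\theta>0$. Therefore, between switching times,
\[
\frac12\frac{d}{dt}\|\bfz\|^2=-\alpha vy^2\|\bfz\|^2-\alpha vy\,\|\bar{\bfs}\|\ip{\bfz}{\bfw^\ast}^2\le-\alpha vy^2\|\bfz\|^2 .
\]
Integration gives the estimate, and with it boundedness.
\end{proof}

\section{Proof of Theorem \ref{thm:static}}\label{app:static}

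Let $A$ be the event that $\ip{\bfw^\ast}{\bfx}\ge\theta^\ast$ for all $\bfx\in\mathcal{Y}$. The factors of the product in \eqref{eq:p} lie in $[0,1]$ and the last is $1-kq$. So Lemma \ref{lem:margin} of Appendix \ref{app:aux} gives $P(A)\,p_{\mathcal M}\ge p$.

On $A$, every $\bfx\in\mathcal{Y}$ satisfies $\ip{\bfw}{\bfx}>\theta^\ast-D\ge\theta$. A background item $\bfx$ evokes a response only if $\ip{\bfw/\|\bfw\|}{\bfx}>\theta/(1+D)$. Given $\mathcal{Y}$ and $\bfw$, the cap estimate \eqref{eq:cap} shows that none does so with probability at least $p_{\mathcal M}$. \qed

\section{Proof of Theorem \ref{thm:dynamic} and Corollary \ref{cor}}\label{app:dynamic}

Let $E$ be the event that $A$ holds and $\ip{\bfw^\ast}{\bfx}\le\theta/(1+D)$ for all $\bfx\in\mathcal{M}$. As above, $P(E)\ge P(A)\,p_{\mathcal M}\ge p$. By Lemma \ref{lem:dyn} and \eqref{eq:pe}, for $t\ge t_1$,
\[
\|\bfw(t)-\bfw^\ast\|\le(1+\|\bfw_0\|)\,e^{-\alpha\kappa\lfloor(t-t_0)/L\rfloor}<\frac{D\theta}{1+D}<D .
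\]
On $E$, the relevant items thus evoke potentials above $\theta^\ast-D\ge\theta$. The background items evoke potentials below $\theta/(1+D)+D\theta/(1+D)=\theta$. This proves the theorem. Corollary \ref{cor} follows on using \eqref{eq:margin2} in place of \eqref{eq:margin1} in both proofs. \qed

\begin{remark}
If $\bfw_0,L,\kappa$ are given functions of the items, a non-random learning time is still available. Inequality \eqref{eq:cap} is strict, so $P(E)>p$ whenever $p>0$. One may therefore discard the outcomes for which \eqref{eq:pe} holds but \eqref{eq:t1} exceeds a sufficiently large constant.
\end{remark}

\section{Auxiliary estimates}\label{app:aux}

The first lemma records two standard facts.

\begin{lemma}\label{lem:standard}
If $\bfx$ is uniform in $B_n(1)$, $\|\bfe\|=1$ and $0<h<1$, then
\begin{equation}\label{eq:cap}
P(\ip{\bfe}{\bfx}>h)<\tfrac12(1-h^2)^{n/2}.
\end{equation}
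If $\bfx$ has any rotation-invariant distribution in $B_n(1)$ and $\bfa\in\Real^n$, then
\begin{equation}\label{eq:mgf}
\Ex\,e^{\ip{\bfa}{\bfx}}\le e^{\|\bfa\|^2/(2n)} .
\end{equation}
\end{lemma}

\begin{proof}
Points of the cap satisfy $\|\bfx-h\bfe\|^2<1-h^2$. So the cap lies in a half-ball of radius $\sqrt{1-h^2}$, part of which is outside $B_n(1)$. This gives \eqref{eq:cap}.

Let $\bfg$ be a standard Gaussian vector. Its length and direction are independent, and $\Ex\|\bfg\|^{2l}\ge n^l$ by Jensen's inequality. Hence
$\Ex\ip{\bfa}{\bfx}^{2l}\le\Ex\ip{\bfa}{\bfg/\|\bfg\|}^{2l}\le\Ex\ip{\bfa}{\bfg/\sqrt n}^{2l}$.
Odd moments vanish, and summing the exponential series gives \eqref{eq:mgf}.
\end{proof}

\begin{lemma}\label{lem:margin}
The event $A=\{\ip{\bfw^\ast}{\bfx_i}\ge\theta^\ast\text{ for } i=1,\dots,m\}$ satisfies
\begin{align}
P(A)&\ge(1-r^n)^m(1-kq),\label{eq:margin1}\\
P(A)&\ge(1-r^n)^m\big(1-2m\,e^{-nk\delta^2/2}\big).\label{eq:margin2}
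\end{align}
\end{lemma}

\begin{proof}
Since $r<1$,
\begin{equation}\label{eq:relax}
\theta^\ast=\frac{r^2-k\delta/r}{\sqrt{m(1+k\delta/r)}}\le\frac{r^2-k\delta}{\sqrt{m(1+k\delta)}} .
\end{equation}
For $m=1$, the event $A$ holds whenever $\|\bfx_1\|\ge r$, which has probability $1-r^n$. Let $m\ge2$.

\smallskip\noindent
\emph{1. The crosstalk bound.}
Condition on $\|\bfx_1\|,\dots,\|\bfx_m\|\ge r$, an event of probability $(1-r^n)^m$. The items remain independent and rotation-invariant. Given $\bfx_i$, the crosstalk $\gamma_i=\ip{\bfx_i}{\bfsig-\bfx_i}$ is a sum of $k$ independent terms, so \eqref{eq:mgf} yields $\Ex e^{\lambda\gamma_i}\le e^{k\lambda^2/(2n)}$ for all real $\lambda$. By Markov's inequality, $P(\pm\gamma_i>h)\le e^{-nh^2/(2k)}$ for $h>0$ and either sign. Thus
\begin{equation}\label{eq:cross}
-k\delta\le\gamma_i\le(k+2)\delta\qquad(i=1,\dots,m)
\end{equation}
holds except with conditional probability at most
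\[
F=m\big(b^{k}+b^{(k+2)^2/k}\big),\qquad b=e^{-n\delta^2/2}.
\]
Assume \eqref{eq:cross}. The numbers $a_i=\ip{\bfx_i}{\bfsig}=\|\bfx_i\|^2+\gamma_i$ lie between $r^2-k\delta>0$ and $1+(k+2)\delta$, and their sum is $\|\bfsig\|^2$. So $\|\bfsig\|^2\le a_i+C$ with $C=k+k(k+2)\delta$. As $a/\sqrt{a+C}$ increases for $a>0$,
\[
\ip{\bfw^\ast}{\bfx_i}\ge\frac{a_i}{\sqrt{a_i+C}}\ge\frac{r^2-k\delta}{\sqrt{1-k\delta+C}}=\frac{r^2-k\delta}{\sqrt{m(1+k\delta)}}\ge\theta^\ast .
\]
Hence $P(A)\ge(1-r^n)^m(1-F)$, which implies \eqref{eq:margin2}.

\smallskip\noindent
\emph{2. The constant in \eqref{eq:margin1} for $m\ge3$.}
We may assume $kq\le1$, so both $q$ and $\delta$ are at most $1/2$. By convexity, $-\ln(1-x)\le6x/5$ on $[0,1/4]$. Therefore $b^2\le q^{5/3}\le0.64\,q<1/3$. Since $(k+2)^2\ge8k$,
\[
F\le\tfrac32k\,(b^2+b^8)\le\tfrac32k\cdot\tfrac{28}{27}\cdot0.64\,q\le kq .
\]

\smallskip\noindent
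\emph{3. The constant in \eqref{eq:margin1} for $m=2$.}
Drop the conditioning of step 1. Let $\bfu$ be the longer item and $\bfx$ the shorter. Only $\bfx$ needs checking, because $\ip{\bfu-\bfx}{\bfu+\bfx}\ge0$. Given $\bfu$, the point $\bfxi=\bfx/\|\bfu\|$ is uniform in $B_n(1)$. Put $\bfe=\bfu/\|\bfu\|$ and $\eta=\min\{\delta,2/3\}$, and consider the event
\begin{equation}\label{eq:pair}
\|\bfu\|\ge r,\qquad\|\bfxi+\tfrac\eta2\bfe\|^2\ge1-\eta^2 .
\end{equation}
The excluded ball has relative volume $(1-\eta^2)^{n/2}\le\max\{q,r^n\}$, since $\delta>2/3$ implies $1-\eta^2=5/9<\delta<r^2$. So \eqref{eq:pair} has probability at least
\[
(1-r^{2n})(1-\max\{q,r^n\})\ge(1-r^n)^2(1-q).
\]
It remains to see that \eqref{eq:pair} implies $A$. Write $\zeta=1-\|\bfxi\|^2\ge0$ and $\bfz=\bfxi+\bfe$. Expanding \eqref{eq:pair} gives $\ip{\bfxi}{\bfe}\ge\zeta/\eta-\frac54\eta\ge\frac32\zeta-\frac54\eta$, whence
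\[
\|\bfz\|^2=2-\zeta+2\ip{\bfxi}{\bfe}\ge2\zeta+2-\tfrac52\eta\ge2\zeta+2(1-\eta)^2 .
\]
Consequently $2\ip{\bfxi}{\bfz}=\|\bfz\|^2-\zeta\ge\frac12\|\bfz\|^2+(1-\eta)^2\ge\sqrt2\,(1-\eta)\|\bfz\|$. As $\bfw^\ast=\bfz/\|\bfz\|$, we conclude from \eqref{eq:relax} that
\[
\ip{\bfw^\ast}{\bfx}\ge\frac{r(1-\eta)}{\sqrt2}\ge\frac{r^2-\delta}{\sqrt2}\ge\theta^\ast .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BV} P.~Baldi and R.~Vershynin. A theory of capacity and sparse neural encoding. arXiv:2102.10148, 2021.

\bibitem{Elekes} G.~Elekes. A geometric inequality and the complexity of computing volume. \emph{Discrete Comput. Geom.}, 1:289--292, 1986.

\bibitem{Correction} A.~N. Gorban, A.~Golubkov, B.~Grechuk, E.~M. Mirkes, and I.~Y. Tyukin. Correction of AI systems by linear discriminants: Probabilistic foundations. \emph{Inform. Sci.}, 466:303--322, 2018. arXiv:1811.05321.

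\bibitem{Review} A.~N. Gorban, V.~A. Makarov, and I.~Y. Tyukin. The unreasonable effectiveness of small neural ensembles in high-dimensional brain. \emph{Phys. Life Rev.}, 29:55--88, 2019. arXiv:1809.07656.

\bibitem{OneShot} B.~Grechuk, A.~N. Gorban, E.~Mirkes, and I.~Y. Tyukin. One-shot separation theorems. arXiv:2612.31976, 2026.

\bibitem{Ison} M.~J. Ison, R.~Quian Quiroga, and I.~Fried. Rapid encoding of new memories by individual neurons in the human brain. \emph{Neuron}, 87:220--230, 2015.

\bibitem{MPRV} R.~J. McEliece, E.~C. Posner, E.~R. Rodemich, and S.~S. Venkatesh. The capacity of the Hopfield associative memory. \emph{IEEE Trans. Inform. Theory}, 33:461--482, 1987.

\bibitem{Oja} E.~Oja. A simplified neuron model as a principal component analyzer. \emph{J. Math. Biol.}, 15:267--273, 1982.

\bibitem{Quiroga} R.~Quian Quiroga, L.~Reddy, G.~Kreiman, C.~Koch, and I.~Fried. Invariant visual representation by single neurons in the human brain. \emph{Nature}, 435:1102--1107, 2005.

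\bibitem{Few} I.~Y. Tyukin, A.~N. Gorban, M.~H. Alkhudaydi, and Q.~Zhou. Demystification of few-shot and one-shot learning. arXiv:2104.12174, 2021.

\bibitem{HDB} I.~Tyukin, A.~N. Gorban, C.~Calvo, J.~Makarova, and V.~A. Makarov. High-dimensional brain: A tool for encoding and rapid learning of memories by single neurons. \emph{Bull. Math. Biol.}, doi:10.1007/s11538-018-0415-5. Statements are cited from arXiv:1710.11227.

\bibitem{KT} I.~Y. Tyukin, A.~N. Gorban, K.~I. Sofeikov, and I.~Romanenko. Knowledge transfer between artificial intelligence systems. arXiv:1709.01547, 2017.

\end{thebibliography}

\end{document}
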